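# A short proof for the hypercube testing strategy: counting infected pairs at low prevalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pooling samples makes it affordable to screen a population in which infection is rare. Mutesa *et al.* proposed a pooling algorithm based on slicing a hypercube. They estimated that, at prevalence $p$, it finds every infected person using about $ep\ln(0.734/p)$ tests per person, in few rounds. We prove this with one double count: all tests after the first round of slicing can be charged to pairs of infected people, according to the distance between them in the cube. The argument needs no enumeration of test outcomes and no approximation. It shows that the estimate is accurate to within 5% for full cubes of every dimension from three upwards, and is a strict upper bound at all sufficiently low prevalences.

## I. Introduction

Mass screening for a virus such as SARS-CoV-2 is limited by the price of a laboratory test and by the hours it takes. When the prevalence $p$ is low, it pays to test pooled samples. Dorfman's method [1], which retests each member of a positive pool, needs about $2\sqrt p$ tests per person. Mutesa *et al.* [2] instead arrange a positive group in a hypercube and test its slices. Their main result is that groups of size $N\approx0.35/p$ need about

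$$f(p)=e\,p\ln(0.734/p)\tag{1}$$

tests per person, with roughly $k$ rounds of slicing for a group containing $k$ infected members. At $p=0.1\%$ this is $0.018$ tests per person, against Dorfman's $0.063$.

The derivation in [2] is approximate. In large dimension, it treats successive values of $k$ separately and neglects corrections for $k>3$. The constants in (1) then come from minimising $e^{-pN}/N+ep\ln N$. In small dimension, it follows the probabilities of slice outcomes from round to round through four appendices. We replace both calculations by a single inequality and prove the following.

**Theorem.** *Suppose that tests are error-free and that each of the $N\ge2$ members of a group is infected independently with probability $p$. Let $T$ be the number of tests used by the hypercube algorithm, including the initial test of the whole group, and let $\langle T\rangle$ be its mean.*

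*(i) The algorithm identifies exactly the infected members. If there are $k$ of them, it uses at most $k$ rounds of slicing.*

*(ii) If $N=0.35/p=3^D$ for an integer $D\ge3$, then $0.95f(p)<\langle T\rangle/N<1.03f(p)$.*

*(iii) If $N=\lfloor0.35/p\rfloor$, then $\langle T\rangle/N<f(p)$ for all sufficiently small $p$.*

Sections II–IV contain the algorithm and the whole proof, which uses no result from the literature. Some tolerance in (ii) is unavoidable, since the true cost exceeds (1) at $D=3$. Appendix A shows that $0.35$ is within 5% of the best choice of constant as $p\to0$; we do not claim that it is an exact minimiser. Two subsidiary failure rates quoted in [2] are too small, as Appendix B shows. Section VI gives guarantees to replace them.

The closest rigorous analysis we know is that of D'yachkov *et al.* [3], who bound a similar recursive search by counting the $2k-1$ nodes of its search tree. Applied here with $N\approx0.35/p$, that count gives a leading coefficient of about $3.16$ rather than $e$. Mézard and Toninelli [4] and Aldridge [5] obtain the coefficient $e$, and the better value $1/(\ln2)^2$, for two-stage designs on large populations. Those results concern different algorithms. Our device of charging the work of a recursion to pairs is borrowed from the textbook analysis of Quicksort [6], and our average of distances is the one behind Plotkin's bound [7]. We have not seen them applied to hypercube testing.

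## II. When a group holds a single infection

Put $D=\lceil\log_3N\rceil$ and assign the members to distinct points of $\{0,1,2\}^D$, uniformly at random. Vacant points count as uninfected, and we count every prescribed test even if its pool is vacant. A *slice* is obtained by fixing one coordinate.

The whole group is tested first. If the result is negative, we stop. Otherwise all $3D$ slices are tested in parallel. If just one member is infected, just one slice is positive in each direction. These slices spell out that member's coordinates and clear everyone else.

For a full cube of side $L$, this round would cost $(L/\ln L)\ln N$ tests. As noted in [2], the coefficient is smallest at $L=e$ and, among integers, at $L=3$.

## III. When a group holds several infections

A *box* is a product of $D$ nonempty subsets of $\{0,1,2\}$. Call a direction *open* if the box has length at least two in it. Starting with the whole cube, the algorithm treats a box known to contain an infected point as follows.

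1. Test all its slices in open directions, in one round, and delete the negative ones. Every slice of the trimmed box now contains an infected point.
2. If a single point remains, report it as infected. Otherwise choose a longest side, of length $m\in\{2,3\}$, and *cut* the trimmed box into its $m$ slices in that direction. These *pieces* go to step 1 in the next round, all in parallel.

This is the procedure in the appendices of [2], continued until it stops. A piece consisting of one point needs no test.

No infected point is ever deleted. Each piece contains at least one infected point, and fewer than the box it came from. The search therefore ends within $k$ rounds and reports exactly the infected points, which proves (i).

To count tests, let $d(x,y)$ be the number of coordinates in which $x$ and $y$ differ, and put

$$W=\sum_{\{x,y\}}\bigl(d(x,y)-1\bigr),$$

where the sum is over unordered pairs of distinct infected points. We claim that, for every arrangement of $k\ge1$ infected points,

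$$T\le1+3D+4W,\qquad\text{with equality if }k\le2.\tag{2}$$

The group test and the first round cost $1+3D$, and every later test results from a cut. Consider one cut, into $m$ pieces. Call the slices of the trimmed box in its other open directions *cross slices*, and let $s$ be their number. Each is retested once inside each piece, so the cut costs $ms$ tests.

Say that a pair of infected points in the box is *parted* if its members go to different pieces. Say that it *straddles* a slice if exactly one member lies in that slice. We count straddlings in two ways.

- **A parted pair straddles exactly $2(d-1)$ cross slices**, where $d$ is its distance. It differs in the direction of the cut and in $d-1$ others, each of which supplies two such slices.
- **A cross slice is straddled by at least $m-1$ parted pairs.** The box has an infected point $x$ inside the slice and an infected point $y$ outside it. From each piece containing neither, choose an infected point $z$. One of the parted pairs $\{x,z\}$, $\{y,z\}$ straddles the slice. This gives $m-1$ pairs if $x$ and $y$ share a piece. Otherwise it gives $m-2$, and $\{x,y\}$ is one more.

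Hence $(m-1)s\le2\sum_{\rm parted}(d-1)$, and the cost of the cut satisfies

$$ms\le\frac{2m}{m-1}\sum_{\rm parted}(d-1).\tag{3}$$

The factor is $4$ for $m=2$ and $3$ for $m=3$. No pair is parted twice, so summing over cuts gives (2). For $k=1$ there is no cut. For $k=2$ there is one, with $m=2$ and $s=2(d-1)$. Thus equality holds in both cases.

## IV. The cost per person

Write $\lambda=pN$, and let $P=1-(1-p)^N$ be the probability that the group is positive. Two independent uniform points of the cube have mean distance $2D/3$ and coincide with probability $3^{-D}$. Two distinct points therefore have mean distance $\bar d=(2D/3)/(1-3^{-D})$. Since $N\le3^D$,

$$4\langle W\rangle=4\binom N2p^2(\bar d-1)\le\frac43\lambda^2D-2\lambda^2\Bigl(1-\frac1N\Bigr),\tag{4}$$

with equality when $N=3^D$.

Now average (2). For a lower bound, keep only the pair costs of groups with $k=2$. Given that two members are infected, all the others are uninfected with probability $(1-p)^{N-2}$. So, for every $N$ and $p$,

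$$1+3DP+4(1-p)^{N-2}\langle W\rangle\;\le\;\langle T\rangle\;\le\;1+3DP+4\langle W\rangle.\tag{5}$$

**Proof of (ii).** Take $\lambda=0.35$ and $N=3^D\ge27$. As $N$ grows, $P$ decreases from $0.2969\ldots$ towards $1-e^{-0.35}=0.2953\ldots$. In particular, $(1-p)^{N-2}>0.7$. Equations (4) and (5) give

$$0.82+0.999D<\langle T\rangle<0.765+1.055D.$$

On the other hand,

$$Nf(p)=0.35e\Bigl(\ln\frac{0.734}{0.35}+D\ln3\Bigr)=(0.7045\ldots)+(1.0452\ldots)D.$$

The ratio $\langle T\rangle/(Nf(p))$ thus lies between $0.95$ and $1.03$ for every $D\ge3$. ∎

**Proof of (iii).** We use the smaller factor in (3) for threefold cuts. Suppose that $k=3$ and that the infected points take three different values in some direction. Then the only cut is threefold, and $4W$ in (2) improves to $3W$.

Three independent uniform points have no such direction with probability $(7/9)^D$, and conditioning them to be distinct only lowers this probability. Given $k=3$, the sum $W$ is at most $3D$ and has mean $3(\bar d-1)\ge2D-3$. We may therefore subtract

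$$\Pr(k=3)\bigl[\,2D-3-3D(7/9)^D\,\bigr]$$

from the upper bound in (5).

Let $p\to0$ with $N=\lfloor0.35/p\rfloor$. Then $D\to\infty$, $P\to1-e^{-0.35}$ and $\Pr(k=3)\to e^{-0.35}(0.35)^3/6$. Hence

$$\limsup_{p\to0}\frac{\langle T\rangle}{D}\le3(1-e^{-0.35})+\frac43(0.35)^2-\frac13e^{-0.35}(0.35)^3<1.04.$$

Since $D\sim\ln(1/p)/\ln3$ and $Np\to0.35$,

$$\limsup_{p\to0}\frac{\langle T\rangle/N}{p\ln(1/p)}\le\frac{1.04}{0.35\ln3}<2.705<e.\tag{6}$$

As $f(p)\sim ep\ln(1/p)$, this proves (iii). ∎

## V. An example with 81 people

Take $N=81$, so that $D=4$, and suppose that the infected points are $0000$, $1100$ and $1011$. Their distances are $2$, $3$ and $3$, so $W=5$. The first round leaves the box $\{0,1\}^4$. Cutting it in the first direction costs $12$ tests and isolates $0000$. Cutting the remaining box costs $8$ more and finds the other two points. The total is $1+12+12+8=33$, which equals the bound (2).

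Such groups are rare. At $p=0.35/81\approx0.43\%$,

$$P\approx0.2958,\qquad\Pr(k=2)\approx0.04297,\qquad\Pr(k=3)\approx0.00491,\qquad\Pr(k\ge3)\approx0.00536.$$

Equation (5) gives $4.84<\langle T\rangle<4.97$, while the estimate (1) gives $4.89$ tests per group. This is more than a sixteenfold saving over individual testing.

For $N=27$ and $p=0.35/27$, equation (5) gives $\langle T\rangle>3.855$, whereas $Nf(p)<3.841$. So the restriction to small $p$ in (iii) cannot be dropped.

## VI. Few rounds are needed

By (i), a group needs more than $r$ rounds of slicing with probability at most $\Pr(k>r)\le\lambda^{r+1}/(r+1)!$. For $\lambda\le0.35$, a positive group needs on average at most

$$\frac\lambda P\le\frac{\lambda}{1-e^{-\lambda}}<1.19$$

rounds, however low the prevalence. A binary search, by contrast, needs about $\log_2N$ rounds.

In the setting of Section V, one round suffices for more than 83% of positive groups, and two for more than 98%. A laboratory that must stop after two rounds can use the second to test each point of the trimmed box individually, whenever more than one remains. This never fails. It costs on average $(5^4-1)/80=7.8$ tests when $k=2$, that being the mean of $2^d$, and at most $81$ when $k\ge3$. The expected total is then below

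$$1+12(0.2959)+7.8(0.0430)+81(0.0054)<5.33,$$

which is still a fifteenfold saving.

## VII. Conclusions

The cost of the hypercube algorithm has three parts: one test for the group, $3D$ tests if the group is positive, and at most $4(d-1)$ tests for each infected pair at distance $d$. This bound holds for every pattern of infection, so its average requires only the mean distance between two points of the cube. The estimate of Mutesa *et al.* follows, with explicit error bounds at practical group sizes and with the coefficient $e$ as a rigorous upper bound at low prevalence.

## Appendix A: Comparison with other group sizes

Fix any $c>0$ and take $N=\lfloor c/p\rfloor$. We show that

$$\liminf_{p\to0}\frac{\langle T\rangle/N}{p\ln(1/p)}\ge\frac{17}{6\ln3}>2.579.\tag{7}$$

Comparison with (6) then shows that no choice of $c$ improves on $0.35$ by as much as 5% at leading order.

Fix $k\ge1$ and let $D\to\infty$. The infected points may be treated as independent, since $k$ independent points are distinct with probability tending to one. By the law of large numbers, the following hold with probability tending to one. Every infected pair differs in $(2/3+o(1))D$ directions. Every infected triple takes exactly two values in $(2/3+o(1))D$ directions, and three values in $(2/9+o(1))D$ directions.

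A box with two infected points is then cut in two, at cost $(8/3+o(1))D$. A box with three or more has $m=3$ and $s\ge(2-o(1))D$, so its cut costs at least $(6-o(1))D$.

Suppose there are $a$ twofold and $b$ threefold cuts. The search ends with $k$ boxes, so $a+2b=k-1$. The twofold cuts act on disjoint pairs, so $a\le k/2$. Therefore

$$\frac TD\ge3+\frac83a+6b-o(1)=3k-\frac a3-o(1)\ge\frac{17}6k-o(1).$$

The distribution of $k$ tends to a Poisson distribution of mean $c$. Fatou's lemma gives $\liminf\langle T\rangle/D\ge17c/6$, which is (7).

## Appendix B: Failure rates after one and two rounds

For $D=4$ and $\lambda=0.35$, Ref. [2] reports that 6.7% of positive groups are unresolved after one round of slicing, and fewer than 0.01% after two. That calculation averages over $k$ in each direction separately and then treats the directions as independent. They are in fact correlated through $k$, and both figures are too small.

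Two distinct points have $d\ge2$ with probability $72/80$, and one round does not resolve such a pair. Using the values in Section V, the first failure rate is at least $0.9(0.0429)/0.296>13\%$.

For the second rate, consider triples that take exactly two values in each direction, with each point being the odd one out in at least one direction. The triple in Section V is an example. There are $36\cdot6^4$ such ordered triples among $81\cdot80\cdot79$, a fraction exceeding $0.091$. Whichever direction is cut first, one piece retains two infected points at distance at least two, and a third round is required. The second failure rate is thus at least $0.091(0.0049)/0.296>0.15\%$.

Neither correction affects the theorem, in which the search always runs to completion.
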